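\documentclass[final]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tl}{\widetilde{\lambda}}

\begin{document}

\title{On two-sided spectral assignment for neutral type systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider complex linear neutral type systems of dimension $n\ge2$ with square integrable distributed delays of length $h\ge1$. The neutral term has delay $1$, and its matrix has simple nonzero eigenvalues. We prescribe a simple spectrum and both the left and the right eigenvectors, all quadratically close to those of the neutral term. We prove that such data can always be realized, up to finitely many eigenvectors, if and only if $h>2$. For $h=2$ they can still be interpolated, but in an explicit example this forces a positive density of additional eigenvalues. When only some of the eigenvectors are prescribed, the critical length is the larger of $1$ and an explicit Beurling density.
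\end{abstract}

\maketitle

\section{Introduction}

Eigenvectors enter the spectral design of a linear system in two ways. The right eigenvectors give the shape of the modes, and the left ones determine how each mode is excited. For a matrix with simple spectrum, either family determines the other. A delay system has infinitely many parameters, and one may hope to choose both.

We study this possibility for the neutral type systems
\begin{equation}\label{sys}
\dot z(t)=A_{-1}\dot z(t-1)+\int_{-h}^0A_2(\theta)\dot z(t+\theta)\dd\theta+\int_{-h}^0A_3(\theta)z(t+\theta)\dd\theta .
\end{equation}
Here $z(t)\in\Cset^n$, $n\ge2$, and the entries of $A_2,A_3$ belong to $L_2(-h,0)$. We call $h\ge1$ the \emph{length} of the system. The matrix $A_{-1}$ has simple nonzero eigenvalues $\mu_1,\dots,\mu_n$. The characteristic matrix is
$$
\Delta(\lambda)=\lambda I-\lambda\e^{-\lambda}A_{-1}-\int_{-h}^0\lambda\e^{\lambda\theta}A_2(\theta)\dd\theta-\int_{-h}^0\e^{\lambda\theta}A_3(\theta)\dd\theta .
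$$
By eigenvalues we mean the roots of $\det\Delta$, and by left and right eigenvectors the left and right null vectors of $\Delta$ at these roots.

For $h=1$, all but $n$ eigenvalues form $n$ chains which are quadratically close to the logarithms of $\mu_1,\dots,\mu_n$. Both families of eigenvectors are quadratically close to the eigenvectors of $A_{-1}$ (see \cite{RSR,SRS}). K.~V.~Sklyar, R.~Rabah and G.~M.~Sklyar proved a converse \cite[Theorems 5.4, 5.7, 5.8]{SRS}; see also \cite{SRSnote,SRSsiam}. Any distinct numbers with this behavior can be assigned together with \emph{one} such family of vectors, left or right, after an arbitrarily small change of finitely many vectors. We ask how far this can be improved.

\medskip\noindent
\textit{How many left and right eigenvectors can be assigned simultaneously with the spectrum, and what length is needed to assign almost all of them?}

\medskip
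The answers below concern distinct eigenvalues and quadratically close data, and finitely many vectors are allowed to be exceptional.

Both families can always be assigned if and only if $h>2$ (Theorem~\ref{thm:full}). If additional eigenvalues are tolerated, the condition is $h\ge2$. The failure at $h=2$ is substantial: for explicit data, every system of length $2$ which interpolates them has asymptotically at least as many additional eigenvalues as there are in a whole chain (Theorem~\ref{thm:example}).

For vectors prescribed on arbitrary sets of indices, we give a criterion for interpolation and a formula for the critical length (Theorems~\ref{thm:crit} and~\ref{thm:dens}). In the class $h=1$ of \cite{SRS}, once all left vectors are prescribed, no infinite set of right vectors can be chosen freely. Both vectors can be chosen on a set of indices of upper uniform density less than $1/2$, and the constant $1/2$ is sharp (Corollary~\ref{cor}). Unlike \cite{SRS}, we do not control the error in the exceptional vectors. Above the critical length, however, data close enough to the eigenvectors of $A_{-1}$ need no exceptions.

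To our knowledge the two-sided problem has not been studied for \eqref{sys}. For rational matrix functions, two-sided interpolation is classical \cite{BGR}. As in \cite{SRS}, the linear part of our problem concerns families of exponentials. The new difficulty is nonlinear. For $h>1$ the determinant generally grows too fast and has extra roots. We remove them by means of a nilpotent matrix function in a left half-plane. For $h=2$ we show that a nilpotent matrix function is forced in a scaling limit, and we choose data for which it cannot be single-valued.

\section{Perturbations as entire functions}

After a change of coordinates, $A_{-1}=\diag(\mu_1,\dots,\mu_n)$. Put
$$
d_m(\lambda)=1-\mu_m\e^{-\lambda},\qquad D=\diag(d_1,\dots,d_n).
$$
The zeros of $d_m$ are $\tl_k^m=\ln|\mu_m|+\ii(\Arg\mu_m+2\pi k)$, $k\in\Zset$. Throughout the paper we fix an arbitrary family of pairwise distinct numbers
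$$
\Lambda=\{\lambda_k^m\}_{k\in\Zset,\,1\le m\le n}\cup\{\lambda^0_m\}_{1\le m\le n},\qquad \sum_{k,m}|\lambda_k^m-\tl_k^m|^2<\infty .
$$
We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $C$ for constants which may change from line to line.

Let $\E[a,b]$ be the Hilbert space of functions
$$
f(\lambda)=\int_a^b\e^{\lambda\theta}\check f(\theta)\dd\theta,\qquad \|f\|=\|\check f\|_{L_2(a,b)},
$$
and let $\E_h=\E[-h,0]$. The same symbols are used for matrix functions. A bounded sequence in $\E[a,b]$ converges weakly if and only if it converges pointwise on some open set, and then it converges locally uniformly in $\Cset$. If $f\in\E_h$, then $f\to0$ uniformly as $\re\lambda\to+\infty$, and $\e^{h\lambda}f\to0$ uniformly as $\re\lambda\to-\infty$.

The Plancherel--P\'olya inequality \cite{Levin} states that $\sum|f(\gamma)|^2\le C\|f\|^2$ for $f\in\E_h$, whenever the points $\gamma$ lie in a vertical strip and their number in a unit disc is uniformly bounded. Applying it to $f'$, we get for all $k_0\ge0$
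\begin{equation}\label{shift}
\sum_{|k|\ge k_0}|f(\lambda_k^m)-f(\tl_k^m)|\le C\|f\|\Big(\sum_{|k|\ge k_0}|\lambda_k^m-\tl_k^m|^2\Big)^{1/2}.
\end{equation}
If $f(\lambda)=\int\e^{\lambda\theta}\dd\nu(\theta)$ for a finite measure $\nu$ on $[-h,0]$, then
\begin{equation}\label{div}
\frac{f(\lambda)-f(\zeta)}{\lambda-\zeta}=-\int\!\!\int_\theta^0\e^{\zeta(\theta-t)}\e^{\lambda t}\,\dd t\,\dd\nu(\theta)\in\E_h,\qquad\zeta\in\Cset .
\end{equation}

\begin{proposition}\label{prop:form}
The characteristic matrices of systems of length $h$ are exactly the matrices $\lambda(D+F)+B$ with $F\in\E_h$ and $B$ constant. They include all products $\Omega M$, where $\Omega(\lambda)=\diag(\lambda-\lambda_1^0,\dots,\lambda-\lambda_n^0)$ and $M\in D+\E_h$.
\end{proposition}

\begin{proof}
By definition, the characteristic matrices are $\lambda D+\lambda F_2+F_3$ with $F_2,F_3\in\E_h$. By \eqref{div}, $F_3\in F_3(0)+\lambda\E_h$. Every constant $B$ occurs, because
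$$
1=\lambda\int_{-1}^0(1+\theta)\e^{\lambda\theta}\dd\theta+\int_{-1}^0\e^{\lambda\theta}\dd\theta .
$$
Finally, $\Omega M=\lambda M+\Omega(0)M$, and $M\in M(0)+\lambda\E_h$ by \eqref{div}.
\end{proof}

The use of a linear factor to place the numbers $\lambda_m^0$ is taken from \cite{SRS}.

For each $m$ the family $\{\e^{\lambda_k^m\theta}\}_{k\in\Zset}$ is a Riesz basis of $L_2(-1,0)$ (see \cite{AI} and \cite[Proposition 5.1]{SRS}). Equivalently, $f\mapsto\{f(\lambda_k^m)\}_k$ is an isomorphism of $\E_1$ onto $\ell_2$. Since $\{d_m(\lambda_k^m)\}_k\in\ell_2$, there is a function $s_m\in d_m+\E_1$ which vanishes at all $\lambda_k^m$. These zeros are simple and there are no others. Indeed, an additional zero $\zeta$ would give a nonzero function $s_m/(\lambda-\zeta)\in\E_1$ vanishing at all $\lambda_k^m$. We put
$$
S=\diag(s_1,\dots,s_n).
$$

\begin{lemma}\label{lem:det}
Let $M\in D+\E_h$ and $\det M(\lambda_k^m)=0$ for all $k,m$. Suppose that
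\begin{equation}\label{growth}
\e^{n\lambda}\det M(\lambda)\ \text{ is bounded in some left half-plane.}
\end{equation}
Then $\det M=\det S$. For $h=1$, condition \eqref{growth} always holds.
\end{lemma}

\begin{proof}
The quotient $\det M/\det S$ is entire, hence of exponential type by Lindel\"of's theorem \cite{Levin}. It tends to $1$ uniformly as $\re\lambda\to+\infty$. It is bounded in a left half-plane, because $\e^\lambda S\to-A_{-1}$ as $\re\lambda\to-\infty$. By the Phragm\'en--Lindel\"of principle it is bounded in the remaining strip, so it equals $1$. For $h=1$ the matrix $\e^\lambda M$ is bounded for $\re\lambda\le0$.
\end{proof}

Let $\Gamma$ be a set in a vertical strip which is separated, that is, the distances between its points have a positive lower bound. We call $\Gamma$ \emph{$h$-interpolating} if the restriction map $\E_h\to\ell_2(\Gamma)$ is onto. By duality this means that
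\begin{equation}\label{riesz}
\|c\|_{\ell_2}\le C\Big\|\sum_{\gamma\in\Gamma}c_\gamma\e^{\gamma\theta}\Big\|_{L_2(-h,0)}
\end{equation}
for all finitely supported $c$. We call $\Gamma$ \emph{almost $h$-interpolating} if this holds after finitely many points are removed. The upper uniform density, normalized to be $1$ for a chain $\{\tl_k^m\}_k$, is
$$
\dens\Gamma=\limsup_{t\to\infty}\frac{2\pi}{t}\sup_y\#\{\gamma\in\Gamma:\ y\le\im\gamma<y+t\}.
$$

\begin{proposition}\label{prop:beurling}
Let $\Gamma$ be a separated set in a vertical strip. If $\dens\Gamma<h$, then $\Gamma$ is $h$-interpolating. If $\Gamma$ is almost $h$-interpolating, then $\dens\Gamma\le h$.
\end{proposition}

The first assertion is the Beurling--Kahane theorem; see \cite{AM} for exponents in a strip. The second is the density condition of Beurling and Landau \cite{Landau}. Here is a short argument for it which covers a strip. We may assume \eqref{riesz}. Let $h_1>h$, and let $\chi$ be a smooth function equal to $1$ on $[-h,0]$ and supported inside an interval of length $h_1$. On that interval, the $l$-th Fourier coefficient of $\chi\e^{\gamma\theta}$ is $O((1+|\im\gamma-2\pi l/h_1|)^{-2})$. The matrix of these coefficients is bounded below on $\ell_2(\Gamma)$. By Schur's test it remains so when the entries with $|\im\gamma-2\pi l/h_1|>b$ are replaced by zeros, if $b$ is large. Comparing dimensions, we see that at most $h_1(t+2b)/(2\pi)+1$ points of $\Gamma$ have imaginary part in a given interval of length $t$. Hence $\dens\Gamma\le h_1$ for all $h_1>h$.

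\section{A component-wise form of the two-sided spectral equations}

A \emph{pattern} is a collection of sets $L_m,R_m\subset\Zset$, $m=1,\dots,n$. \emph{Data} for this pattern are vectors $w_k^m$, $k\in L_m$, and $v_k^m$, $k\in R_m$, whose $m$-th coordinate is $1$ and for which
$$
\delta^2:=\sum_m\Big(\sum_{k\in L_m}|w_k^m-e_m|^2+\sum_{k\in R_m}|v_k^m-e_m|^2\Big)<\infty .
$$
Here $e_1,\dots,e_n$ is the canonical basis. Any vectors quadratically close to $e_m$ can be normalized in this way, apart from finitely many.

A system \emph{interpolates} the data if $\det\Delta$ vanishes on all of $\Lambda$ and all but finitely many of the equalities
\begin{equation}\label{null}
(w_k^m)^{\top}\Delta(\lambda_k^m)=0\quad(k\in L_m),\qquad \Delta(\lambda_k^m)v_k^m=0\quad(k\in R_m)
\end{equation}
hold. It \emph{realizes} the data if, in addition, all roots of $\det\Delta$ are simple and belong to $\Lambda$. A pattern is \emph{assignable} with length $h$ if all its data are realized by systems of length $h$. It is \emph{weakly assignable} with length $h$ if all its data are interpolated by such systems.

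For $m\ne j$ we introduce the separated sets
$$
\Gamma_{mj}=\{\tl_k^m\}_{k\in L_m}\cup\{\tl_k^j\}_{k\in R_j},\qquad
\Lambda_{mj}=\{\lambda_k^m\}_{k\in L_m}\cup\{\lambda_k^j\}_{k\in R_j},
$$
and we encode the data by the functions $\xi_{mj}$ on $\Gamma_{mj}$ given by
$$
\xi_{mj}(\tl_k^m)=-\Big(1-\frac{\mu_j}{\mu_m}\Big)(w_k^m)_j,\qquad
\xi_{mj}(\tl_k^j)=-\Big(1-\frac{\mu_m}{\mu_j}\Big)(v_k^j)_m .
$$
As the data vary, $\xi_{mj}$ runs over the whole of $\ell_2(\Gamma_{mj})$.

\begin{lemma}\label{lem:nec}
Suppose that a system with $\Delta=\lambda(D+F)+B$ interpolates the data. Then $F_{mj}|_{\Gamma_{mj}}-\xi_{mj}\in\ell_p$ for all $m\ne j$ and all $p>1$.
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_k^j$ and $v=v_k^j$, where $k\in R_j$ and $|k|$ is large. The $m$-th row of $\Delta(\lambda)v=0$ reads
$$
F_{mj}(\lambda)+d_m(\lambda)v_m=-\sum_{l\ne j}F_{ml}(\lambda)v_l-\frac{(Bv)_m}{\lambda}.
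$$
As a sequence in $k$, the sum on the right is in $\ell_1$, and the last term is $O(1/|k|)$. Replacing $\lambda_k^j$ by $\tl_k^j$ changes the left side by an $\ell_1$ sequence, by \eqref{shift} and the Cauchy--Schwarz inequality. It remains to note that $d_m(\tl_k^j)=1-\mu_m/\mu_j$. For $k\in L_m$ we use the $j$-th column of the first equality in \eqref{null} in the same way.
\end{proof}

For the converse we look for a matrix $M=S+G$ with small $G\in\E_h$. Define bounded operators from $\E_h$ to $\ell_2$ spaces by
$$
TG=\{G_{mj}|_{\Lambda_{mj}}\}_{m\ne j},\qquad T_0G=\{G_{mm}(\lambda_k^m)\}_{k,m}.
$$
Thus $T$ depends only on the off-diagonal part of $G$, and $T_0$ only on its diagonal.

\begin{lemma}\label{lem:eq}
On a ball $\|G\|\le\rho_0$ of $\E_h$ there are weakly continuous maps $\Psi,\Psi_0$, with $\|\Psi(G)\|_{\ell_2}\le C\delta$ and $\|\Psi_0(G)\|_{\ell_2}\le C\|G\|^2$, such that the equations
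\begin{equation}\label{speceq}
TG=\Psi(G),\qquad T_0G=\Psi_0(G)
\end{equation}
have the following consequence. The matrix $M=S+G$ is singular at every $\lambda_k^m$, and all equalities \eqref{null} hold with $M$ in place of $\Delta$. The constants $\rho_0>0$ and $C$ depend neither on the pattern nor on the data.
\end{lemma}

\begin{proof}
Evaluate $M$ at $\lambda_k^m$ and move the index $m$ to the first place:
$$
M(\lambda_k^m)=\begin{pmatrix}G_{mm}&G_{m\bullet}\\ G_{\bullet m}&H\end{pmatrix}.
$$
For $j\neq m$ the numbers $s_j(\lambda_k^m)$ are nonzero and tend to $1-\mu_j/\mu_m\ne0$ as $|k|\to\infty$. Hence $H$ and $H^{-1}$ are bounded uniformly in $k$ and $m$ if $\rho_0$ is small. Let $\hat v,\hat w$ be the vectors $v_k^m,w_k^m$ without their $m$-th coordinates. We take for \eqref{speceq} the equations
$$
G_{\bullet m}=-H\hat v\ \ (k\in R_m),\qquad G_{m\bullet}=-\hat w^{\top}H\ \ (k\in L_m),
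$$
$$
G_{mm}=G_{m\bullet}H^{-1}G_{\bullet m}\ \ (k\in\Zset).
$$
The last equation says that $\det M(\lambda_k^m)=0$. Together with the first two it gives \eqref{null}. The bounds follow from the Plancherel--P\'olya inequality. Each right side is a continuous function of one value of $G$, so the bounded maps $\Psi,\Psi_0$ are weakly continuous.
\end{proof}

\section{Perturbations that create no new eigenvalues}

We now show that an arbitrarily small increase of the length is enough to secure \eqref{growth} for small perturbations, with almost no change of their off-diagonal entries.

The first lemma is a local case of the additive inverse eigenvalue problem \cite{Friedland}. The transversality argument is of the kind used in \cite{HRW}.

\begin{lemma}\label{lem:nil}
There are a matrix $N_0$, a number $\eta>0$ and a map $\Phi$ into the diagonal matrices, holomorphic near the ball $|X|\le\eta$ of off-diagonal matrices, such that $N_0+X+\Phi(X)$ is nilpotent.
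\end{lemma}

\begin{proof}
Let $J$ be the upper triangular nilpotent Jordan block of order $n$. Let $q=\e^{2\pi\ii/n}$, let $\mathcal F=(q^{lm}/\sqrt n)_{l,m=1}^n$, and put $N_0=\mathcal F^*J\mathcal F$. Then
$$
(N_0^j)_{mm}=\frac{n-j}{n}\,q^{jm},\qquad j=0,\dots,n-1 .
$$
Hence the diagonals of $I,N_0,\dots,N_0^{n-1}$ are linearly independent. Consider the equations $\tr(N_0+X+Z)^j=0$, $j=1,\dots,n$, for a diagonal matrix $Z$. They hold at $X=Z=0$. Their derivative in $Z$ at this point is $Z\mapsto\{j\tr(N_0^{j-1}Z)\}_j$, which is invertible. The implicit function theorem gives $Z=\Phi(X)$.
\end{proof}

For $\sigma>0$ let $\Pi=\{\re\lambda<-\sigma\}$, and let $H^p$ be the Hardy spaces in $\Pi$; we refer to \cite{Garnett} for their properties. Every $f\in L_2(\partial\Pi)$ can be written as $\int_{-\infty}^{\infty}\e^{\lambda\theta}\check f(\theta)\dd\theta$, and
$$
\|f\|_\sigma^2:=\frac1{2\pi}\int|f(-\sigma+\ii y)|^2\dd y=\int\e^{-2\sigma\theta}|\check f(\theta)|^2\dd\theta .
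$$
We have $f\in H^2$ if and only if $\check f$ is supported in $[0,\infty)$. Let $P$ be the orthogonal projection onto $H^2$, and let $Q=I-P$. Then
\begin{equation}\label{Q}
\e^{h\lambda}f\in H^2\quad\Longrightarrow\quad Qf\in\E_h,\quad\|Qf\|\le\|f\|_\sigma .
\end{equation}
The next lemma rests on the Fej\'er--Riesz--Akhiezer factorization. We repeat that argument because we need continuity.

\begin{lemma}\label{lem:maj}
Let $\varepsilon,h,\sigma,\rho>0$. To each matrix function $u\in\E[0,h]$ with $\|u\|_\sigma\le\rho$ one can assign, weakly continuously, a scalar function $g\in\E[0,\varepsilon]$ such that
$$
g\ne0\ \text{ and }\ |u|\le|g|\ \text{ everywhere in }\overline\Pi,\qquad\|g\|_\sigma\le C\rho .
$$
The constant $C$ depends only on $\varepsilon$ and $h$.
\end{lemma}

\begin{proof}
We regard functions on $\partial\Pi$ as functions of $y=\im\lambda$. There is a Schwartz function $\varphi$, depending only on $h$, such that $u=\varphi*u$. Let $K$ be a multiple of the convolution of $(1+y^2)^{-1}$ with the Fej\'er kernel whose Fourier transform is supported in $[-\varepsilon,\varepsilon]$. It is bounded and integrable. If the multiple is large, then $K\ge(1+y^2)^{-1}$ and $K\ge\|\varphi\|_{L_1}|\varphi|$. Put
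$$
\omega=K*|u|^2+\rho^2K .
$$
By the Cauchy--Schwarz inequality, $|u|^2\le\omega$. Moreover,
\begin{equation}\label{omega}
\frac{\rho^2}{1+y^2}\le\omega\le C\rho^2,\qquad\int\omega\,\dd y\le C\rho^2 .
\end{equation}
Let $g\in H^2$ be the outer function with $|g|^2=\omega$ on $\partial\Pi$ and $g(-\sigma-1)>0$.

The Fourier transform of $\omega$ is supported in $[-\varepsilon,\varepsilon]$, so $\e^{\ii\varepsilon y}\omega\in H^1$. By Smirnov's theorem, the square integrable function $\e^{\ii\varepsilon y}\bar g=\e^{\ii\varepsilon y}\omega/g$ belongs to $H^2$. Hence $\check g$ is supported in $[0,\varepsilon]$. In particular $g$ is entire, and $|g|^2=\omega>0$ everywhere on $\partial\Pi$. Since $g$ is outer, it has no zeros in $\Pi$, and the inequality $|u|\le|g|$ extends to $\Pi$.

If $u_\nu\to u$ weakly, then $u_\nu\to u$ pointwise and boundedly on $\partial\Pi$, so $\omega_\nu\to\omega$ pointwise. By \eqref{omega}, dominated convergence applies in the integral formula for an outer function. Thus $g_\nu\to g$ pointwise in $\Pi$, and therefore weakly.
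\end{proof}

\begin{proposition}\label{prop:corr}
Let $1\le h'<h$ and $\vartheta>0$. There are $b,r_0>0$ with the following property. For every $r\in(0,r_0]$ there is a weakly continuous map $(X,Z)\mapsto W\in\E_h$, defined for off-diagonal $X\in\E_{h'}$ with $\|X\|\le r$ and diagonal $Z\in\E_1$ with $\|Z\|\le r_0$, such that:
\begin{enumerate}
\item[i)] the matrix $M=S+X+Z+W$ satisfies \eqref{growth};
\item[ii)] $\|W\|\le br$, and the off-diagonal part of $W$ has norm at most $\vartheta r$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Choice of the half-plane.} Put $\varepsilon=(h-h')/2$. Choose $\sigma_0,c_0>0$ so that $|(\e^\lambda S)^{-1}|\le c_0$ for $\re\lambda\le-\sigma_0$, and let $\sigma\ge\sigma_0$. The function $u=c_0\eta^{-1}\e^{h\lambda}X$ lies in $\E[2\varepsilon,h]$. Hence
$$
\|u\|_\sigma\le\rho:=c_0\eta^{-1}\e^{-2\varepsilon\sigma}r .
$$
Let $g$ be given by Lemma~\ref{lem:maj}, and put $f=\e^{(1-h)\lambda}g$. Then
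$$
|XS^{-1}|\le\eta|f|\ \text{ in }\overline\Pi,\qquad
\|f\|=\|g\|\le\e^{\varepsilon\sigma}\|g\|_\sigma\le C\e^{-\varepsilon\sigma}r,
$$
where $C$ does not depend on $\sigma$. We have $f\in\E[1-h,1-h+\varepsilon]$ and $1-h+\varepsilon<0$, so $fN_0S\in\E_h$. The matrix $S$ is bounded on the imaginary axis. By Plancherel's theorem we can therefore fix $\sigma$, independently of $r$ and $X$, so large that
\begin{equation}\label{small}
\|fN_0S\|\le\vartheta r/2 .
\end{equation}
From now on constants may depend on $\sigma$, but not on $r$, $X$, $Z$ or $r_0\le1$.

\emph{Construction of $W$.} In $\overline\Pi$ define
$$
N=fN_0+XS^{-1}+f\,\Phi(XS^{-1}/f).
$$
This matrix is holomorphic in $\Pi$ and continuous in $\overline\Pi$. It is nilpotent by Lemma~\ref{lem:nil}, and $|N|\le C|f|$. Consequently
\begin{equation}\label{N}
\e^{(h-1)\lambda}N\in H^2\cap H^\infty,\qquad\|N\|_\sigma+\sup_{\partial\Pi}|N|\le Cr .
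\end{equation}
Take $r_0$ so small that $|N|\le1/2$ on $\partial\Pi$. Since $S+Z$ is bounded on $\partial\Pi$, the Wiener--Hopf equation
\begin{equation}\label{WH}
Y+P\big(N(S+Z+Y)\big)=0
\end{equation}
has a unique solution $Y\in H^2$, and $\|Y\|_\sigma\le Cr$. Put $V=N(S+Z+Y)$. As $\e^\lambda(S+Z)\in H^\infty$, \eqref{N} gives $\e^{h\lambda}V\in H^2$. By \eqref{Q}, the matrix $W=QV-X$ belongs to $\E_h$.

\emph{Proof of} i). By \eqref{WH} we have $Y+V=QV$ on $\partial\Pi$. After multiplication by $\e^{h\lambda}$ both sides are in $H^2$, so the equality holds in $\Pi$. Thus
$$
M=S+Z+Y+V=(I+N)(S+Z+Y)\quad\text{in }\Pi .
$$
Here $\det(I+N)=1$, and $\e^\lambda(S+Z+Y)$ is bounded for $\re\lambda\le-\sigma-1$. This gives \eqref{growth}.

\emph{Proof of} ii). The projection $Q$ fixes $X$ and $fN_0S$, so
$$
W=fN_0S+Q\big(f\,\Phi(XS^{-1}/f)S\big)+Q\big(N(Z+Y)\big).
$$
The first term is estimated in \eqref{small}. The second term is diagonal, and by \eqref{Q} its norm is at most $Cr$. The norm of the third term is at most
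$$
Cr(\|Z\|_\sigma+\|Y\|_\sigma)\le Cr_0r,
$$
and this does not exceed $\vartheta r/2$ if $r_0$ is small.

\emph{Continuity.} Let $(X_\nu,Z_\nu)\to(X,Z)$ weakly. By Lemma~\ref{lem:maj}, $N_\nu\to N$ pointwise on $\partial\Pi$, and the bounds \eqref{N} are uniform. Hence $N_\nu(S+Z_\nu)\to N(S+Z)$ weakly in $L_2(\partial\Pi)$. Suppose that a subsequence of the bounded sequence $Y_\nu$ tends weakly to $Y'$. Along it $N_\nu Y_\nu\to NY'$ weakly, because $N_\nu^*\phi\to N^*\phi$ in norm for each $\phi\in L_2(\partial\Pi)$. So $Y'$ solves \eqref{WH}, and $Y'=Y$. It follows that $V_\nu\to V$ and $W_\nu\to W$ weakly. Sequences suffice, since the weak topology on our bounded sets is metrizable.
\end{proof}

\section{Conditions for two-sided assignment}

\begin{theorem}\label{thm:crit}
Let $h\ge1$.
\begin{enumerate}
\item[i)] A pattern is weakly assignable with length $h$ if and only if all the sets $\Gamma_{mj}$, $m\ne j$, are almost $h$-interpolating.
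\item[ii)] Such a pattern is assignable with every length greater than $h$. If $h=1$, it is also assignable with length $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} Let the pattern be weakly assignable, and let $\Gamma=\Gamma_{mj}$. By Lemma~\ref{lem:nec}, the bounded operator
$$
\E_h\times\ell_{3/2}(\Gamma)\to\ell_2(\Gamma),\qquad(f,x)\mapsto f|_\Gamma+x,
$$
is onto. Its adjoint is then bounded below:
$$
\|c\|_{\ell_2}\le C\Big(\Big\|\sum c_\gamma\e^{\gamma\theta}\Big\|_{L_2(-h,0)}+\|c\|_{\ell_3}\Big).
$$
Suppose that $\Gamma$ is not almost $h$-interpolating. Then there are unit vectors $c^{(l)}\in\ell_2$, $l=1,2,\dots$, with finite disjoint supports, such that $\|\sum c^{(l)}_\gamma\e^{\gamma\theta}\|_{L_2(-h,0)}\le2^{-l}$. For $c=c^{(1)}+\dots+c^{(t)}$ we obtain $t^{1/2}\le C(1+t^{1/3})$, which is false for large $t$.

\emph{Sufficiency and} ii). Let $1\le h'\le h$, and let all $\Gamma_{mj}$ be almost $h'$-interpolating. Given data, we construct a system of length $h$ which interpolates them, and which realizes them if $h'<h$ or $h=1$. This proves all the remaining assertions.

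We seek $\Delta$ in the form $\Omega M$ of Proposition~\ref{prop:form}. Replace each $w_k^m$ by
$$
(\lambda_k^m-\lambda_m^0)^{-1}\Omega(\lambda_k^m)w_k^m .
$$
This preserves the normalization and multiplies $\delta$ by at most a constant. The equalities \eqref{null} for $M$ and the new data are equivalent to those for $\Delta$ and the old data.

Next remove from the pattern all indices with $|k|<k_0$. As $k_0\to\infty$ we have $\delta\to0$. Removing points does not increase the constant in \eqref{riesz}. Hence, by \eqref{shift}, the sets $\Lambda_{mj}$ are $h'$-interpolating for all large $k_0$, with a common constant. So $T$ has a bounded linear right inverse $U$ whose values are off-diagonal matrices in $\E_{h'}$. By the Riesz basis property, $T_0$ has a bounded linear right inverse $U_0$ whose values are diagonal matrices in $\E_1$. Let $c\ge1$ bound the norms of $T,T_0,U,U_0$ for all large $k_0$.

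If $h'<h$, take $b$ and $W=W(X,Z)$ from Proposition~\ref{prop:corr} with $\vartheta=1/(2c^2)$. If $h'=h$, put $b=1$ and $W=0$. Let $G=X+Z+W$. On the set of off-diagonal $X\in\E_{h'}$ and diagonal $Z\in\E_1$ with
\begin{equation}\label{ball}
\|X\|\le r,\qquad\|Z\|\le2c^2br,
\end{equation}
consider the map
$$
(X,Z)\mapsto\Big(U\big(\Psi(G)-TW\big),\ U_0\big(\Psi_0(G)-T_0W\big)\Big).
$$
Since $\|G\|\le Cr$, it is defined and weakly continuous for small $r$. The norms of its two components are at most
$$
C\delta+r/2\qquad\text{and}\qquad Cr^2+c^2br,
$$
where $C$ does not depend on $r$ or $k_0$. Choose first $r$ small and then $k_0$ large. The map then sends the convex weakly compact set \eqref{ball} into itself, and it has a fixed point by the Schauder--Tychonoff theorem.

At the fixed point, $TG=TX+TW=\Psi(G)$ and $T_0G=T_0Z+T_0W=\Psi_0(G)$. By Lemma~\ref{lem:eq}, the system with $\Delta=\Omega(S+G)$ interpolates the data, and only vectors with $|k|<k_0$ can be exceptional. If $h'<h$ or $h=1$, then \eqref{growth} holds. Lemma~\ref{lem:det} then gives $\det\Delta=\det\Omega\,\det S$, so the data are realized.
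\end{proof}

\begin{theorem}\label{thm:dens}
For a given pattern put $h_*=\max_{m\ne j}\dens\Gamma_{mj}$, and let $h\ge1$.
\begin{enumerate}
\item[i)] If $h<h_*$, the pattern is not even weakly assignable with length $h$.
\item[ii)] If $h>h_*$, the pattern is assignable with length $h$. Moreover, there is $\delta_0>0$ such that all data with $\delta<\delta_0$ are realized without exceptional vectors.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion i) follows from Theorem~\ref{thm:crit} and Proposition~\ref{prop:beurling}. For ii), take $h'=1$ if $h=1$, and $\max(1,h_*)<h'<h$ otherwise. The sets $\Gamma_{mj}$ and $\Lambda_{mj}$ have the same density, so both are $h'$-interpolating. The preceding construction therefore applies. The operator $U$ now exists already for $k_0=0$, so no index has to be removed when $\delta$ is small.
\end{proof}

We now specialize to the class of systems considered in \cite{SRS}. The last case below shows that for $h=h_*$ the answer can depend on $A_{-1}$.

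\begin{corollary}\label{cor}
For systems of length $1$ the following holds.
\begin{enumerate}
\item[i)] A pattern with $L_m=\Zset$ for all $m$ is assignable if and only if all $R_m$ are finite.
\item[ii)] A pattern with $L_m=R_m=E$ for all $m$ is assignable if $\dens(2\pi\ii E)<1/2$, and is not assignable if $\dens(2\pi\ii E)>1/2$.
\item[iii)] The pattern with $L_m=\{k\ge0\}$ and $R_m=\{k<0\}$ for all $m$ is assignable if and only if no ratio $\mu_j/\mu_m$ is a negative real number.
\end{enumerate}
\end{corollary}

\begin{proof}
i) The exponentials of a full chain form a Riesz basis of $L_2(-1,0)$. If finitely many are removed, the rest span a subspace of finite codimension. Hence \eqref{riesz} fails once infinitely many other exponentials are added. Now apply Theorem~\ref{thm:crit}.

ii) Here $h_*=2\dens(2\pi\ii E)$.

iii) Let $P_+$ be the orthogonal projection of $L_2(-1,0)$ onto the span of $\e^{2\pi\ii k\theta}$, $k\ge0$, and let $\phi(\theta)=\exp((\tl_0^m-\tl_0^j)\theta)$. Index $\Gamma_{mj}$ by $k\in\Zset$ and put $x=\sum c_k\e^{2\pi\ii k\theta}$. The sum in \eqref{riesz} equals
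$$
\e^{\tl_0^j\theta}\big(\phi P_+x+(I-P_+)x\big).
$$
The set $\Gamma_{mj}$ is almost $1$-interpolating exactly when the operator $\phi P_++I-P_+$ has closed range and finite-dimensional kernel. This operator is block triangular, so the condition is equivalent to the same property of the Toeplitz operator $P_+\phi P_+$ on the range of $P_+$.

The essential spectrum of a Toeplitz operator with piecewise continuous symbol is the range of the symbol with the jumps filled in by segments \cite[Chapter 2]{BS}. Here it is the union of $\phi([-1,0])$ and the segment $[1,\mu_j/\mu_m]$. This set has no interior points. By stability of the index, our operator is therefore semi-Fredholm only if it is Fredholm. It is Fredholm exactly when $0\notin[1,\mu_j/\mu_m]$.
\end{proof}

\section{The critical length for the full problem}

In this section $L_m=R_m=\Zset$ for all $m$, so that $h_*=2$.

\begin{lemma}\label{lem:lag}
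For $m\ne j$ the set $\Gamma_{mj}$ is $2$-interpolating, and every $f\in\E_2$ satisfies
$$
\frac{f(\lambda)}{d_m(\lambda)d_j(\lambda)}=\sum_k\frac{f(\tl_k^m)}{(1-\mu_j/\mu_m)(\lambda-\tl_k^m)}+\sum_k\frac{f(\tl_k^j)}{(1-\mu_m/\mu_j)(\lambda-\tl_k^j)} .
$$
\end{lemma}

\begin{proof}
Since $\mu_m\ne\mu_j$, we have $\E_2=\E_1+\e^{-\lambda}\E_1=d_j\E_1+d_m\E_1$. If $f=d_jf_1+d_mf_2$, then $f=(1-\mu_j/\mu_m)f_1$ at the points $\tl_k^m$, and $f=(1-\mu_m/\mu_j)f_2$ at the points $\tl_k^j$. This gives the first assertion. The Fourier expansion $\check f_1=\sum_kf_1(\tl_k^m)\e^{-\tl_k^m\theta}$ gives $f_1/d_m=\sum_kf_1(\tl_k^m)/(\lambda-\tl_k^m)$. We add to this the analogous formula for $f_2/d_j$.
\end{proof}

To describe the example, put
$$
a=\frac12+\frac1{4n},\qquad
c_\alpha=\int_0^\infty\frac{x^{-\alpha}\,\dd x}{1+2\pi\ii x}=\frac{\pi(2\pi\ii)^{\alpha-1}}{\sin\pi\alpha}\ne0\quad(0<\re\alpha<1).
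$$
For $k\ge1$ let
\begin{equation}\label{data}
v_k^1=e_1+k^{-a}e_2,\qquad w_k^1=e_1+\Big(k^{-a}-\frac{c_a}{c_{a+\ii}}\,k^{-a-\ii}\Big)e_2,
\end{equation}
and let $v_k^m=w_k^m=e_m$ for all other pairs $(k,m)$. Since $a>1/2$, we have $\delta<\infty$.

\begin{theorem}\label{thm:example}
Every system of length $h\le2$ which interpolates the data \eqref{data} has at least $(n+1)t/\pi+o(t)$ eigenvalues, counted with multiplicity, in the disc $|\lambda|\le t$ as $t\to\infty$. This disc contains only $nt/\pi+O(1)$ points of $\Lambda$.
\end{theorem}

\begin{proof}
Write $\Delta=\lambda(D+F)+B$ with $F\in\E_2$, and put
$$
\tau=\limsup_{x\to+\infty}x^{-1}\ln|\det\Delta(-x)| .
$$
The function $\det\Delta$ has exponential type, is $O(|\lambda|^n)$ at infinity on the imaginary axis, and is equivalent to $\lambda^n$ as $\lambda\to+\infty$. So its indicator diagram is a segment of length $\tau$. By the Cartwright--Levinson theorem \cite{Levin}, it has $\tau t/\pi+o(t)$ zeros in $|\lambda|\le t$. By the Phragm\'en--Lindel\"of principle,
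$$
|\det\Delta(\lambda)|\le C(1+|\lambda|)^n\e^{-\tau\re\lambda},\qquad\re\lambda\le0 .
$$
We must prove that $\tau\ge n+1$. Suppose instead that $\tau\le n+1-\beta$ with $0<\beta\le1$.

Fix $\sigma>0$ so large that $(\e^\lambda D)^{-1}$ is bounded in $\overline\Pi$, and put
$$
N=(\e^\lambda D)^{-1}\e^{2\lambda}\big(F+B/\lambda\big),\qquad\text{so that}\quad\Delta=\lambda D\,(I+\e^{-\lambda}N).
$$
The matrix $N$ is holomorphic and bounded in $\overline\Pi$ and square integrable on $\partial\Pi$. We study the rescaled matrices
$$
N_t(\zeta)=t^aN(-t\zeta),\qquad\re\zeta>0,
$$
as $t\to\infty$ along the sequence $t=\e^{2\pi l}$, $l=1,2,\dots$ All limits and estimates below are locally uniform in $\zeta$.

\emph{Step 1: the eigenvalues of $N_t$ tend to zero.} Let $\chi_l(\lambda)$ be the $l$-th elementary symmetric function of the eigenvalues of $N(\lambda)$, with $\chi_0=1$. Then $|\chi_l|\le C|N|^l$. The function
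$$
\psi=\sum_{l=0}^n\e^{-l\lambda}\chi_l=\frac{\det\Delta}{\lambda^n\det D}
$$
satisfies $|\e^\lambda\psi|\le C\e^{\beta\re\lambda}$ in $\overline\Pi$. For $j=1,\dots,n$ put
$$
f_j=\sum_{l\le j}\e^{(j-l)\lambda}\chi_l-\e^{j\lambda}\psi=-\sum_{l>j}\e^{(j-l)\lambda}\chi_l .
$$
The first expression shows that $f_j$ is bounded in $\overline\Pi$ and that $f_j-\chi_j=O(\e^{\beta\re\lambda})$. The second shows that $|f_j|\le C|N|^{j+1}$ on $\partial\Pi$. Thus the bounded subharmonic function $|f_j|^{2/(j+1)}$ is integrable on $\partial\Pi$. It is majorized by its Poisson integral, and hence by $C/\operatorname{dist}(\lambda,\partial\Pi)$. Consequently
$$
\chi_j(-t\zeta)=O\big(t^{-(j+1)/2}\big).
$$
Since $aj<(j+1)/2$, we get $t^{aj}\chi_j(-t\zeta)\to0$ for $j=1,\dots,n$, as required.

\emph{Step 2: the off-diagonal entries of $N_t$ converge.} Let $m\ne j$. We have
$$
N_{mj}=\e^\lambda d_j\,\frac{F_{mj}}{d_md_j}+\frac{\e^\lambda B_{mj}}{\lambda d_m}.
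$$
At $\lambda=-t\zeta$ the last term is exponentially small, and $\e^\lambda d_j\to-\mu_j$. Expand $F_{mj}/(d_md_j)$ by Lemma~\ref{lem:lag}, and fix $p$ with $1<p<1/a$. By Lemma~\ref{lem:nec}, the values of $F_{mj}$ on $\Gamma_{mj}$ differ from $\xi_{mj}$ by an $\ell_p$ sequence. By H\"older's inequality with $1/p+1/p'=1$, this sequence contributes at most
$$
C\Big(\sum_k(t+|k|)^{-p'}\Big)^{1/p'}=O(t^{-1/p})=o(t^{-a}).
$$
The contribution of $\xi_{mj}$ is found from the convergence of Riemann sums: for $\re\alpha=a$,
$$
t^\alpha\sum_{k\ge1}\frac{k^{-\alpha}}{t\zeta+\tl_k^1}
=\frac1t\sum_{k\ge1}\frac{(k/t)^{-\alpha}}{\zeta+\tl_k^1/t}\ \longrightarrow\ \int_0^\infty\frac{x^{-\alpha}\,\dd x}{\zeta+2\pi\ii x}=c_\alpha\zeta^{-\alpha}.
$$
The passage to the limit is justified by the decreasing integrable majorant $Cx^{-a}/(1+x)$. We use this with $\alpha=a$ and $\alpha=a+\ii$. Since $t^{\ii}=1$ along our sequence, \eqref{data} gives
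$$
(N_t)_{21}\to-\mu_1c_a\zeta^{-a},\qquad (N_t)_{12}\to-\mu_2c_a\zeta^{-a}(1-\zeta^{-\ii}).
$$
All other off-diagonal entries tend to zero, because the corresponding $\xi_{mj}$ vanish.

\emph{Step 3: the limit cannot exist.} Each connected component of the union of the Gershgorin discs of a matrix contains an eigenvalue. So, by Steps 1 and 2, the diagonal entries of $N_t$ are locally bounded. By Montel's theorem, a subsequence of $N_t$ converges to a holomorphic matrix $N_\infty$ in $\re\zeta>0$. It is nilpotent by Step 1. By Step 2 it is the direct sum of its upper left $2\times2$ block and a diagonal matrix. That block has zero trace and zero determinant, and therefore
$$
\big((N_\infty)_{11}\big)^2=-(N_\infty)_{12}(N_\infty)_{21}=-\mu_1\mu_2c_a^2\,\zeta^{-2a}(1-\zeta^{-\ii}).
$$
The right side has a simple zero at $\zeta=1$, so it is not the square of a holomorphic function. This contradiction proves that $\tau\ge n+1$.
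\end{proof}

We can now answer the question of the Introduction for both complete families.

\begin{theorem}\label{thm:full}
Let $n\ge2$, let $A_{-1}$ have simple nonzero eigenvalues, and let $\Lambda$ be any family of distinct numbers as in Section~2. The pattern with $L_m=R_m=\Zset$ for all $m$ is weakly assignable with length $h$ if and only if $h\ge2$. It is assignable with length $h$ if and only if $h>2$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:dens} settles the cases $h<2$ and $h>2$. For $h=2$ the pattern is weakly assignable by Lemma~\ref{lem:lag} and Theorem~\ref{thm:crit}. It is not assignable by Theorem~\ref{thm:example}.
\end{proof}

\begin{remark}
The obstruction at $h=2$ persists for arbitrarily small data, since the proof is unchanged if the coefficients of $e_2$ in \eqref{data} are multiplied by a nonzero constant. Nor can it be avoided by another choice of $A_{-1}$. Dividing $\Delta(\lambda_k^m)v_k^m=0$ by $\lambda_k^m$ and letting $k\to\infty$ gives $A_{-1}e_m=\mu_me_m$.
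\end{remark}

\section{Conclusion}

For systems of length $1$, the theorem of Sklyar, Rabah and Sklyar cannot be supplemented by any infinite set of freely chosen eigenvectors on the other side. To assign the spectrum and almost all eigenvectors on both sides, for all quadratically close data, it is necessary and sufficient that the distributed delay be more than twice the neutral one. Two points are not settled here. We do not know whether the finitely many exceptional vectors can be avoided for large data when $h>2$. We have also not described all patterns that are assignable at their critical length when $h_*>1$.

\begin{thebibliography}{99}

\bibitem{AI} S.~A.~Avdonin and S.~A.~Ivanov, \emph{Families of Exponentials}, Cambridge University Press, 1995.

\bibitem{AM} S.~Avdonin and W.~Moran, \emph{Ingham-type inequalities and Riesz bases of divided differences}, Int. J. Appl. Math. Comput. Sci. \textbf{11} (2001), 803--820.

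\bibitem{BGR} J.~A.~Ball, I.~Gohberg and L.~Rodman, \emph{Interpolation of Rational Matrix Functions}, Birkh\"auser, 1990.

\bibitem{BS} A.~B\"ottcher and B.~Silbermann, \emph{Analysis of Toeplitz Operators}, 2nd ed., Springer, 2006.

\bibitem{Friedland} S.~Friedland, \emph{Inverse eigenvalue problems}, Linear Algebra Appl. \textbf{17} (1977), 15--51.

\bibitem{Garnett} J.~B.~Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.

\bibitem{HRW} W.~Helton, J.~Rosenthal and X.~Wang, \emph{Matrix extensions and eigenvalue completions, the generic case}, Trans. Amer. Math. Soc. \textbf{349} (1997), 3401--3408.

\bibitem{Landau} H.~J.~Landau, \emph{Necessary density conditions for sampling and interpolation of certain entire functions}, Acta Math. \textbf{117} (1967), 37--52.

\bibitem{Levin} B.~Ya.~Levin, \emph{Lectures on Entire Functions}, American Mathematical Society, 1996.

\bibitem{RSR} R.~Rabah, G.~M.~Sklyar and A.~V.~Rezounenko, \emph{Stability analysis of neutral type systems in Hilbert space}, J. Differential Equations \textbf{214} (2005), 391--428.

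\bibitem{SRSnote} K.~V.~Sklyar, R.~Rabah and G.~M.~Sklyar, \emph{Eigenvalues and eigenvectors assignment for neutral type systems}, C. R. Math. Acad. Sci. Paris \textbf{351} (2013), 91--95.

\bibitem{SRS} K.~V.~Sklyar, R.~Rabah and G.~M.~Sklyar, \emph{On spectral assignment for neutral type systems}, arXiv:1304.4561 (2013).

\bibitem{SRSsiam} K.~V.~Sklyar, R.~Rabah and G.~M.~Sklyar, \emph{Spectral assignment for neutral-type systems and moment problems}, SIAM J. Control Optim. \textbf{53} (2015), 845--873.

\end{thebibliography}

\end{document}
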